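\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amsthm,amssymb,enumitem,geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Overestimation of the Number of Factors by the Bayesian Information Criterion in Sparse Exploratory Factor Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many factors the Bayesian information criterion (BIC) selects when it also chooses the zero pattern of the loading matrix and counts free loadings as parameters. The data follow a correctly specified $q$-factor model that satisfies the Anderson--Rubin identification condition. We show that the selected order is consistent for every such model if and only if $q\le2$. A three-factor counterexample has twelve variables, and it persists when model dimensions replace the raw counts. Our main result is that the worst-case asymptotic order is $\exp\{\Theta(q^{2})\}$. The selected order is eventually at most $\exp\{q^{2}/2+O(q)\}$, whatever the number of variables, and for suitable models it is eventually at least $\exp(cq^{2})$. Both bounds hold almost surely, for diagonal and for spherical errors, and for every sublinear penalty multiplier that dominates $\log\log n$. The upper bound rests on a sunflower-type argument. The lower bounds combine triple systems with the Haar basis.
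\end{abstract}

\paragraph{Keywords.}
Bayesian information criterion; sparse factor analysis; order selection; sparsest factorization; Steiner triple systems.

\section{Introduction}

An exploratory factor analysis is usually expected to deliver two kinds of simplicity. In the decomposition
\[
\Sigma=\Lambda\Lambda^{\top}+\Psi,
\]
the loading matrix $\Lambda$ should have few columns, and it should have few nonzero entries. Classical practice fixes the number of columns first and then rotates. Sparse methods build the zeros into the fit \citep{HY15,TFA17}, and their output is commonly compared through the Bayesian information criterion (BIC) of \citet{S78}, with each nonzero loading counted as one parameter. Since a column of zeros is an absent factor, one criterion can then make both decisions.

\citet{NH26} prove that BIC is strongly consistent for the factor order over finite families of compact covariance classes, including classes with zero restrictions. Two of their three structural hypotheses are automatic under correct specification. The third is \emph{order separation}: every optimal model with surplus factors must have a larger complexity count than the cheapest optimal model of minimal order. They verify it for dense families and assume it for sparse ones.

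For a hand-picked list of patterns, order separation can fail simply because a good pattern was left out. Suppose instead that every pattern is a candidate and that the true model is identified. Does BIC then find the number of factors? If it does not, how many can it select?

We answer both questions. Order separation always holds with one or two true factors, and it can fail for each larger number. The selected order is nevertheless bounded in terms of the true order $q$ alone, and the best such bound is $\exp\{\Theta(q^{2})\}$. In particular, a model with $p$ variables and of order $\sqrt{\log p}$ factors can be reported as having $p^{1-o(1)}$ factors, and $\sqrt{\log p}$ is the smallest scale at which this happens.

To our knowledge, the number of columns in a sparsest factor decomposition has not been studied before. The closest statistical work is \citet{HY14}, who show that an orthogonal penalized fit can distort a simple structure with correlated factors, at a fixed number of factors. The closest matrix-theoretic work is \citet{JMP24}, who count the columns needed to factor a matrix when the size of each column is restricted. We return to both in Section~\ref{sec:disc}.

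Section~\ref{sec:not} sets up the candidate family and reduces the selection problem to a deterministic one. Section~\ref{sec:main} states the results, and Section~\ref{sec:disc} discusses their scope. All proofs are in the appendix.

\section{Notation and technical preliminaries}\label{sec:not}

\subsection{The family of all zero patterns}

Write $[p]=\{1,\dots,p\}$, and let $\|A\|_{0}$ be the number of nonzero entries of a vector or matrix $A$. We use the covariance classes of \citet{NH26}. Fix $0<\underline\psi<\overline\psi<\infty$, $0<M<\infty$, and an error type $\tau\in\{\mathrm{diag},\mathrm{sph}\}$. The set $\mathcal P_{\mathrm{diag}}$ consists of the diagonal matrices with diagonal entries in $[\underline\psi,\overline\psi]$, and $\mathcal P_{\mathrm{sph}}$ of the scalar matrices among them. A candidate $k$ has an order $q_k$, a pattern $E_k\subseteq[p]\times[q_k]$, and the class
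\[
\mathcal F_k=\{\Lambda\Lambda^{\top}+\Psi:\ \Lambda\in\mathbb R^{p\times q_k}\text{ vanishes off }E_k,\ \|\Lambda\|_F\le M,\ \Psi\in\mathcal P_\tau\}.
\]
The candidates are all patterns with $0\le q_k\le q_{\max}$ and no empty column. We take $q_{\max}\ge p^{2}$, so that the cap plays no role. Remark~\ref{rem:cap} treats smaller caps.

\subsection{The selection criterion}

Let $S_n$ be the sample covariance matrix of $n$ observations, with divisor $n$, and put
\[
\widetilde\ell_n(\Sigma)=-\frac n2\{\log\det\Sigma+\tr(S_n\Sigma^{-1})\},\qquad T_{k,n}=\max_{\Sigma\in\mathcal F_k}\widetilde\ell_n(\Sigma).
\]
The raw support count is $d_k=|E_k|+c_\tau$, where $c_{\mathrm{diag}}=p$ and $c_{\mathrm{sph}}=1$. We denote by $\widehat q_n$ the order of any maximizer of $T_{k,n}-b_nd_k$. Here $b_n$ is a deterministic sequence with
\[
b_n/\log\log n\to\infty,\qquad b_n/n\to0.
\]
BIC is the case $b_n=\frac12\log n$.

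\subsection{Technical assumptions}

The following assumption is in force throughout.

\begin{assumption}\label{ass}
The observations are iid with finite fourth moments. Their covariance is $\Sigma_0=\Lambda_0\Lambda_0^{\top}+\Psi_0$, where $\Lambda_0\in\mathbb R^{p\times q}$, $1\le q\le p$, $\|\Lambda_0\|_F\le M$ and $\Psi_0\in\mathcal P_\tau$.
\end{assumption}

Let $L=\Lambda_0\Lambda_0^{\top}$, and let $\lambda_1,\dots,\lambda_p$ be the rows of $\Lambda_0$. We call the model \emph{identified} if, after any one row of $\Lambda_0$ is deleted, two disjoint sets of $q$ linearly independent rows remain. By Theorem~5.1 of \citet{AR56}, every decomposition $\Sigma_0=\Lambda\Lambda^{\top}+\Psi$ with $\Psi$ diagonal and at most $q$ columns in $\Lambda$ then has $\Lambda\Lambda^{\top}=L$. Thus $q$ is the minimal order, and the $q$-factor loadings are unique up to rotation.

\subsection{Sparsest representations}

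\begin{definition}[Representations and exact rows]
A \emph{representation} of $\Sigma_0$ is a matrix $A$ with $p$ rows and no zero column such that $\|A\|_F\le M$ and $\Sigma_0-AA^{\top}\in\mathcal P_\tau$. It is \emph{sparsest} if it minimizes $\|A\|_0$. The rows $a_j$ of a representation satisfy
\begin{equation}\label{eq:off}
\ip{a_i}{a_j}=\ip{\lambda_i}{\lambda_j}\qquad(i\ne j).
\end{equation}
Row $j$ is \emph{exact} if also $\|a_j\|=\|\lambda_j\|$, and \emph{inexact} otherwise.
\end{definition}

An inexact row is one whose error variance differs from the true value. Any $A$ with $AA^{\top}=L$ is a representation once its zero columns are removed, because $\|A\|_F^2=\tr L$.

\begin{proposition}[Reduction to sparsity]\label{prop:red}
Almost surely, for all large $n$, the selected pattern is the support of a sparsest representation of $\Sigma_0$.
\end{proposition}

For an identified model, order separation in this family says precisely that every sparsest representation has $q$ columns.

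\begin{remark}[Scaling]\label{rem:scale}
Our examples are pairs $(\Lambda_0,A)$ for which $AA^{\top}-L$ is diagonal, and scalar if $\tau=\mathrm{sph}$. Fix $\psi_0\in(\underline\psi,\overline\psi)$. For small $\varepsilon>0$, the matrix $\Sigma_0=\varepsilon^2L+\psi_0I_p$ has the form in Assumption~\ref{ass}, and $\varepsilon A$ represents it with no bound active. Scaling preserves supports, so we suppress $\varepsilon$. The examples therefore exist for every choice of $\underline\psi$, $\overline\psi$ and $M$.
\end{remark}

\section{Main results}\label{sec:main}

Each existence statement below specifies only a covariance matrix. Its conclusion holds for every law with that covariance and finite fourth moments, including the Gaussian law.

\subsection{When the selected order is consistent}

\begin{theorem}[Consistency stops at two factors]\label{thm:small}
For either error type, the following hold.
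\begin{enumerate}[label=\textnormal{(\alph*)}]
\item If $q\le2$ and the model is identified, then $\widehat q_n\to q$ almost surely.
\item For every $q\ge3$ there is an identified $q$-factor model with $p=13q-27$ for which $\liminf_n\widehat q_n\ge q+1$ almost surely.
\end{enumerate}
\end{theorem}

The example for $q=3$ has $L=AA^{\top}$, where
\begin{equation}\label{eq:ex}
A=\begin{pmatrix}A_0\\A_0\end{pmatrix},\qquad
A_0^{\top}=\begin{pmatrix}
1&1&0&2&0&0\\
-1&0&1&0&2&0\\
0&-1&-1&0&0&2\\
0&0&0&-1&-1&-1
\end{pmatrix}.
\end{equation}
The matrix $A$ has four columns, rank three and $24$ nonzero entries. Every three-factor representation has at least $26$ nonzero entries. Raw counts overstate the dimension of a class that retains rotational freedom, but correcting for this does not remove the failure.

\begin{proposition}[Dimension counts]\label{prop:dim}
In example \eqref{eq:ex}, $\liminf_n\widehat q_n\ge4$ almost surely also when $d_k$ is the dimension of the semialgebraic set $\mathcal F_k$.
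\end{proposition}

\subsection{How many factors can be selected}

Our principal theorem gives the size of the worst error.

\begin{theorem}[Worst-case selected order]\label{thm:main}
Let $\kappa=q(q+1)/2$.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item For either error type, every $p$ and every $q$-factor model, identified or not,
\[
\limsup_n\widehat q_n\le q(\kappa+1)^{3}e^{\kappa+1}\qquad\text{almost surely.}
\]
\item There is an absolute constant $c>0$ such that, for either error type and all large $q$, some identified $q$-factor model has
\[
\liminf_n\widehat q_n\ge\max\{\exp(cq^{2}),\ cp/q^{4}\}\qquad\text{almost surely.}
\]
\item Let $q\ge9$ with $q\equiv1$ or $3\pmod 6$, and put $s=q(q-1)/6$. For diagonal errors, some identified $q$-factor model has
\[
\liminf_n\widehat q_n\ge\frac{2^{\,s-q-1}}{3s^{2}+s}-q\qquad\text{almost surely.}
\]
\end{enumerate}
\end{theorem}

Parts (a) and (b) show that the worst case is $\exp\{\Theta(q^{2})\}$. For $q=19$, part (c) gives more than fourteen million selected factors, although $p$ is larger still. In terms of $p$, part (a) limits the selected order to $p^{o(1)}$ when $q=o(\sqrt{\log p})$. The models in part (b) have $q\asymp\sqrt{\log p}$ and selected order $p^{1-o(1)}$.

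The lower bounds come from two successive savings. First, triple systems give common parts $L$ whose economical exact factorizations have $\Theta(q^{2})$ columns. We add further variables that must load on a fixed proportion of those columns. Second, each added variable can be moved onto $O(q)$ columns, at the price of excess covariance among its copies. With $2^{\nu}$ copies, a binary tree of $2^{\nu}-1$ new factors cancels the excess and costs only $\nu$ loadings per variable. This exchange is profitable until $\nu$ is of order $q^{2}$.

For the upper bound, we show that any sufficiently large collection of sparse inexact rows contains one that becomes exact when some of its loadings are erased. Any remaining row can be rebuilt with at most $\kappa$ loadings.

\begin{remark}[Known error covariance]
If $\Psi_0$ is known, only factorizations $AA^{\top}=L$ compete. Lemma~\ref{lem:comp} then bounds the selected order by $q(q+1)/2$. Lemma~\ref{lem:sts}, applied with three copies of $\Phi^{1/2}$ as the loading matrix, shows that $q(q-1)/6$ occurs. Estimating the error covariance, even through a single parameter, thus changes the worst case from $\Theta(q^2)$ to $\exp\{\Theta(q^2)\}$.
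\end{remark}

\begin{remark}[Smaller caps]\label{rem:cap}
Each lower bound is proved for all representations that are at least as sparse as one explicit representation. For diagonal errors, that representation has fewer than $p/2$ columns. Hence these lower bounds need only $q_{\max}\ge p/2$. Example \eqref{eq:ex} needs only $q_{\max}\ge4$.
\end{remark}

\section{Discussion}\label{sec:disc}

\subsection{Order separation and the choice of penalty}

Our results agree with Corollary~3.5 of \citet{NH26}, which is conditional on order separation. They show that correct specification, identification and an exhaustive search do not together imply that condition. A heavier sublinear multiplier does not help, because the larger model has the smaller count. Order recovery is restored by selecting $q$ within the dense family, as in their Corollary~3.4, and choosing the pattern afterwards.

\subsection{Identification and sparse rotation}

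Work on sparse rotation \citep{LWCM23} and on the algebra and identifiability of sparse factor models \citep{DGPS23,SKPD25} starts from a given order or pattern. \citet{FHL23} discuss the spurious factors of overfitted models, which have a single loading and are split off from an error variance. Splitting off such a factor raises the count, so BIC rejects it. The surplus factors found here lower the count, which is why BIC keeps them.

\citet{HY14} observe that penalized orthogonal fitting of correlated simple structure leads to a weighted sparse factorization $YY^{\top}=\Phi$ of the factor correlation matrix, with $Y$ square. The quantity $w$ in Lemma~\ref{lem:rep} is a version of their objective in which the number of columns is free.

\subsection{Factor width}

\citet{JMP24} study the least number of columns in a factorization whose columns have bounded support, and relate it to covering designs. With three entries per column, a dense $q\times q$ matrix needs at least $q(q-1)/6$ columns. There the small columns are imposed. Lemma~\ref{lem:sts} shows that a design can be the unique sparsest factorization when columns of every size compete.

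\subsection{Limitations and extensions}

The results concern worst-case covariances, orthogonal factors and exact maximization of the criterion. They do not say how often the effect arises in applications or at what sample size it appears. Theorem~\ref{thm:main} uses raw counts; for dimension counts we prove only inconsistency. The constant in the exponent also remains open. For diagonal errors and $q\equiv1,3\pmod6$, our bounds place the coefficient of $q^2$ between $(\log2)/6$ and $1/2$.

\appendix

\section{Proof of the preliminary proposition}

\begin{proof}[Proof of Proposition~\ref{prop:red}]
This is the correctly specified case of the likelihood comparison in \citet{NH26}. The law of the iterated logarithm gives $n\|S_n-\Sigma_0\|_F^2=O(\log\log n)$ almost surely. Hence $\widetilde\ell_n/n$ converges uniformly on each compact class to $-\frac12\{\log\det\Sigma+\tr(\Sigma_0\Sigma^{-1})\}$, whose unique maximizer is $\Sigma_0$. A class that misses $\Sigma_0$ loses an amount linear in $n$ and is eventually rejected.

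If $\Sigma_0\in\mathcal F_k$, then for large $n$,
\[
0\le T_{k,n}-\widetilde\ell_n(\Sigma_0)\le\widetilde\ell_n(S_n)-\widetilde\ell_n(\Sigma_0)=\frac n2\sum_{j=1}^p(\theta_j-1-\log\theta_j)=O(\log\log n),
\]
where the $\theta_j$ are the eigenvalues of $\Sigma_0^{-1}S_n$. The family is finite, so the selected class eventually minimizes $d_k$ among the classes containing $\Sigma_0$. This much holds for any fixed counts.

A sparsest representation has at most $pq\le q_{\max}$ nonzero entries, so its support is a candidate. For raw counts, the minimizing patterns are therefore exactly the supports of sparsest representations.
\end{proof}

\section{Auxiliary lemmas and technical results}

\subsection{Completing and truncating rows}

Throughout this subsection, $\kappa=q(q+1)/2$.

\begin{lemma}[Completion]\label{lem:comp}
\leavevmode
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item In a sparsest representation, or in a sparsest solution of $AA^{\top}=L$, a subspace of dimension at most $q$ contains at most $\kappa$ columns.
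\item Let $Z\subseteq[p]$, and suppose $\ip{a_i}{a_j}=\ip{\lambda_i}{\lambda_j}$ for all $i,j\in Z$, including $i=j$. Then some $A'$ with at most $\kappa$ columns satisfies $A'A'^{\top}=L$ and $\|a'_j\|_0\le\|a_j\|_0$ for $j\in Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
If vectors $y_h$ lie in a space of dimension $\rho$, the matrices $y_hy_h^{\top}$ lie in a space of dimension $\rho(\rho+1)/2$. By Carath\'eodory's theorem for cones, their sum is a nonnegative combination of at most $\rho(\rho+1)/2$ of them. We may thus rescale that many columns and delete the rest without changing $\sum_hy_hy_h^{\top}$. This proves (a).

For (b), let $\rho$ be the rank of $(\lambda_j)_{j\in Z}$. Apply the same reduction to the matrix with rows $(a_j)_{j\in Z}$, obtaining rows $a'_j$. The map $\lambda_j\mapsto a'_j$ defines a linear isometry on the span of these $\lambda_j$. Extend it to $\mathbb R^q$ using $q-\rho$ new coordinates, and apply it to every row of $\Lambda_0$. At most $\rho(\rho+1)/2+q-\rho\le\kappa$ columns are used.
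\end{proof}

The next lemma is a relative of the sunflower lemma of \citet{ER60} and of F\"uredi's relaxation to pseudo-sunflowers \citep[see][]{F22}. We allow a core of any size, provided that the sets outnumber its elements.

\begin{lemma}[Many sets with a small core]\label{lem:sets}
Let $\Gamma_1,\dots,\Gamma_N$ be sets of size at most $\kappa$, not necessarily distinct. For $I\subseteq[N]$, let $C(I)$ be the set of elements lying in $\Gamma_j$ for at least two $j\in I$. If $R>0$ and $N>Re^{\kappa+1}$, then $|I|>|C(I)|+R$ for some $I$.
\end{lemma}

\begin{proof}
Suppose not. For each element $h$ of the union, let $f_h$ be the number of indices $j$ with $h\in\Gamma_j$. Form $I$ by keeping each index independently with probability $u$. Taking expectations gives
\[
Nu-R\le\sum_h\pi_{f_h}(u),\qquad \pi_f(u)=1-(1-u)^f-fu(1-u)^{f-1}\ge0.
\]
The function $\pi_f(u)/u^2$ is the derivative of $-\{1-(1-u)^f\}/u$, so its integral over $(0,1)$ is $f-1$. Divide the inequality by $u^2$ and integrate over $[R/N,1]$ to obtain
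\[
N\log(N/R)-N+R\le\sum_hf_h\le N\kappa.
\]
Thus $\log(N/R)\le\kappa+1$, a contradiction.
\end{proof}

\begin{lemma}[Truncation]\label{lem:trunc}
Put $N_q=q(\kappa+1)e^{\kappa+1}$. Let $T\subseteq[p]$, and let $(a_j)_{j\in T}$ satisfy \eqref{eq:off} and $\|a_j\|_0\le\kappa$. If more than $N_q$ of these vectors are inexact, then one of the inexact vectors can be made exact by erasing some of its nonzero entries, while \eqref{eq:off} continues to hold on $T$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:sets} to the supports of the inexact vectors. We obtain a set $I$ of inexact indices with $|I|>|C|+q+q\kappa$, where $C=C(I)$. For $j\in T$, write $a_j=c_j+z_j$, with $c_j$ supported on $C$ and $z_j$ supported off $C$. The vectors $z_j$, $j\in I$, have disjoint supports. Define
\[
H_{ji}=\ip{\lambda_j}{\lambda_i}-\ip{c_j}{c_i}\qquad(j,i\in T).
\]
Then $\rank H\le q+|C|$, and $H_{ji}=\ip{z_j}{z_i}$ for $j\ne i$. The $I\times I$ block of $H$ is therefore diagonal, and $I_0=\{j\in I:H_{jj}=0\}$ has more than $q\kappa$ elements.

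The families $(c_j)_{j\in I_0}$ and $(\lambda_j)_{j\in I_0}$ have the same Gram matrix. Hence $c_j=\varphi(\lambda_j)$ on $I_0$ for some linear map $\varphi$. Row $j$ of the $I_0\times T$ block of $H$ is then a linear function of $\lambda_j$, so this block has rank at most $q$.

Each column $i$ of the block has at most $\kappa$ nonzero entries. Indeed, it vanishes if $i\in I_0$, and otherwise the support of $z_i$ meets at most $\kappa$ of the disjoint supports. Since at most $q$ columns span the column space, at most $q\kappa$ rows of the block are nonzero.

Choose $j\in I_0$ whose row is zero. Then $\|c_j\|=\|\lambda_j\|$, and $\ip{c_j}{a_i}=\ip{c_j}{c_i}=\ip{\lambda_j}{\lambda_i}$ for all $i\in T\setminus\{j\}$. Since $a_j$ is inexact, $c_j\ne a_j$. Replace $a_j$ by $c_j$.
\end{proof}

\subsection{Replication and binary trees}

\begin{lemma}[Replication]\label{lem:rep}
Let $B$ have $q$ rows and rank $q$, and put $\Phi=BB^{\top}$. Let $G\in\mathbb R^{g\times q}$, let $W\ge3$ and $\nu\ge1$ be integers, and put $N=2^{\nu}$. Define
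\begin{align*}
w&=\min\{W\|Y\|_0+\|GY\|_0:\ YY^{\top}=\Phi\},\\
w_{\mathrm{diag}}&=W\|B\|_0+g(q+g-1+\nu),\qquad w_{\mathrm{sph}}=w_{\mathrm{diag}}+Wq+g,
\end{align*}
where $Y$ may have any number of columns. Form $\Lambda_0$ by stacking $WN$ copies of $\Phi^{1/2}$ and $N$ copies of $G\Phi^{1/2}$. After scaling as in Remark~\ref{rem:scale}, this is an identified $q$-factor model, and each of its sparsest representations has at least $N(1-w_\tau/w)-q$ columns.
\end{lemma}

\begin{proof}
Three copies of $\Phi^{1/2}$ suffice for identification.

\emph{A representation with at most $Nw_\tau$ entries.} Represent each copy of $\Phi^{1/2}$ by $B$. Let $\gamma_i^{\top}$ be row $i$ of $G$. Using $q$ independent columns of $B$, choose $z_i$ with $Bz_i=\Phi\gamma_i$ and $\|z_i\|_0\le q$. Then $z_i$ has the required inner products with the rows of $B$. Its projection on the row space of $B$ is $B^{\top}\gamma_i$, so $\|z_i\|^2\ge\gamma_i^{\top}\Phi\gamma_i$.

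For each pair $i<i'$, append a coordinate used only by $z_i$ and $z_{i'}$, with values that make their inner product $\gamma_i^{\top}\Phi\gamma_{i'}$. The extended vectors have at most $q+g-1$ nonzero entries and satisfy
\[
\delta_i=\|z_i\|^2-\gamma_i^{\top}\Phi\gamma_i\ge0.
\]

Two copies of $z_i$ have an inner product that is too large by $\delta_i$. We correct this with rows of the Haar matrix. Index the copies by words $\omega\in\{-1,1\}^{\nu}$, and introduce one coordinate for each word of length less than $\nu$. For $0\le l<\nu$, let $h_\omega$ have the entry $2^{l/2}\omega_{l+1}$ at the prefix of $\omega$ of length $l$. Its other entries are zero. If $\omega\ne\omega'$ have a longest common prefix of length $l$, then
\[
\ip{h_\omega}{h_{\omega'}}=(2^{l}-1)-2^{l}=-1.
\]
Represent copy $\omega$ of row $i$ by $z_i$ followed by $\sqrt{\delta_i}\,h_\omega$, using separate new columns for each $i$.

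The resulting matrix has at most $Nw_{\mathrm{diag}}$ nonzero entries, and its Gram matrix is $L+D$ with $D$ diagonal. For spherical errors, give each row one more private column to raise $D$ to a scalar matrix. This costs at most $p=N(Wq+g)$ further entries.

\emph{A lower bound on the number of columns.} Let $A$ be a representation with $r$ columns, $t$ inexact rows and $\|A\|_0\le Nw_\tau$. Then $t=\rank(AA^{\top}-L)\le r+q$. It suffices to show $t\ge N(1-w_\tau/w)$, and for this we may assume $t<N$.

For each of the $q+g$ replicated rows, choose a sparsest exact copy in $A$. These copies form matrices $Y$ and $Y'$ with the same joint Gram matrix as $\Phi^{1/2}$ and $G\Phi^{1/2}$. Hence $YY^{\top}=\Phi$ and $(Y'-GY)(Y'-GY)^{\top}=0$, so $Y'=GY$. Each of the first $q$ rows has at least $W(N-t)$ exact copies, and each of the others has at least $N-t$. Therefore
\[
(N-t)w\le\|A\|_0\le Nw_\tau,
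\]
as required.
\end{proof}

\subsection{Factorizations associated with triple systems}

Given a collection of triples, a \emph{generic incidence matrix} $B$ has one row for each point and one column supported on each triple. Its nonzero entries are positive and algebraically independent over $\mathbb Q$. If each point lies in at least three triples, Hall's theorem matches the points to distinct triples, and so $B$ has full row rank.

Put $\Phi=BB^{\top}$. If no two triples share two points, and column $h$ corresponds to $\{i,j,l\}$, then
\begin{equation}\label{eq:triad}
B_{ih}^2=\Phi_{ij}\Phi_{il}/\Phi_{jl}.
\end{equation}
It follows that the $\|B\|_0$ nonzero entries of $\Phi$ above the diagonal are algebraically independent. Consequently, whenever $YY^{\top}=\Phi$, the entries of $Y$ have transcendence degree at least $\|B\|_0$ over $\mathbb Q$. In particular $\|Y\|_0\ge\|B\|_0$.

A Steiner triple system on $q$ points covers each pair exactly once and has $s=q(q-1)/6$ triples. One exists whenever $q\equiv1$ or $3\pmod6$ \citep{K47}.

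\begin{lemma}[Steiner systems are uniquely sparsest]\label{lem:sts}
Let $B$ be a generic incidence matrix of a Steiner triple system. If $YY^{\top}=\Phi$, then $\|Y\|_0\ge3s$. Equality forces the nonzero columns of $Y$ to be those of $B$, up to order and sign.
\end{lemma}

\begin{proof}
Only the equality case remains. The nonzero entries of $Y$ are then algebraically independent, and we may treat them as indeterminates. Summing \eqref{eq:triad} over the triples through a point $i$ gives an identity of rational functions,
\begin{equation}\label{eq:id}
\sum_hY_{ih}^2=\sum_{\{i,j,l\}}\frac{\Phi_{ij}\Phi_{il}}{\Phi_{jl}},\qquad\text{where }\Phi_{jl}=\sum_hY_{jh}Y_{lh}.
\end{equation}

Any two rows $j,l$ of $Y$ share a column, since $\Phi_{jl}\ne0$. Suppose they share at least two. Then $\Phi_{jl}$ is a quadratic form of rank at least four, hence irreducible. It does not divide the form belonging to any other pair, since that form omits the variables of row $j$ or row $l$. Let $i$ complete the triple through $j$ and $l$. Exactly one term on the right of \eqref{eq:id} has a pole along $\Phi_{jl}=0$, while the left side is a polynomial. This is impossible, so any two rows share exactly one column.

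Each term on the right of \eqref{eq:id} now has the form
\[
\frac{Y_{ih}Y_{jh}\,Y_{ih'}Y_{lh'}}{Y_{jh''}Y_{lh''}}.
\]
These Laurent monomials have coefficient one and cannot cancel. Each must therefore equal a different monomial on the left. This forces $h=h'=h''$, and different triples through $i$ receive different columns.

Thus each triple lies in the support of a column. If that support contained a further point, two triples through a common point would receive the same column. Hence the $s$ triples are exactly the supports of $s$ columns, and these use all $3s$ entries. Finally, the three pairwise products within a column determine it up to sign.
\end{proof}

Spherical errors cost one extra entry in every row. We therefore also need a statement that tolerates a linear excess over the minimum.

\begin{lemma}[Nearly sparsest factorizations]\label{lem:latin}
Let $v\ge3$, and take three disjoint copies of $\mathbb Z_v$, called groups. For each $(x,y)\in\mathbb Z_v^2$, form the triple with points $x$, $y$ and $x+y$ in the respective groups. Let $B$ be a generic incidence matrix, and suppose $YY^{\top}=BB^{\top}$. Then $\|Y\|_0\ge3v^2$. If $\|Y\|_0\le3v^2+9v$, then $Y$ has at least $v^2/92$ nonzero columns.
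\end{lemma}

\begin{proof}
Distinct rows of $Y$ in one group are orthogonal. The $3v^2$ inner products between groups are algebraically independent, which gives the first claim.

Now assume $\|Y\|_0\le3v^2+9v$. Since all entries together have transcendence degree at least $3v^2$, any $m$ nonzero entries have transcendence degree at least $m-9v$. Let $u_j$ be the number of nonzero entries in row $j$. The other rows determine $3v^2-2v$ algebraically independent numbers, so $u_j\le11v$.

Order the rows. Let $Y_j$ be the submatrix formed by the earlier rows in the group of $j$ and the $u_j$ columns used by row $j$. Put $\rho_j=\rank Y_j$. The nonzero part of row $j$ lies in the kernel of $Y_j$. Adjoining row $j$ to the earlier rows therefore raises the transcendence degree by at most $u_j-\rho_j$. Summing over $j$ gives
\[
\sum_j\rho_j\le\|Y\|_0-3v^2\le9v.
\]
A rank factorization shows that the entries of $Y_j$ have transcendence degree at most $\rho_j(v+u_j)\le12v\rho_j$. Hence $\|Y_j\|_0\le9v+12v\rho_j$, and
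\[
\sum_j\|Y_j\|_0\le27v^2+108v^2=135v^2.
\]

Let $t_{ah}$ be the number of nonzero entries of column $h$ in group $a$. The last sum equals $\sum_{a,h}\binom{t_{ah}}2$, so
\[
\sum_{a,h}t_{ah}^2\le270v^2+\|Y\|_0\le276v^2.
\]
If $Y$ has $r$ nonzero columns, the Cauchy--Schwarz inequality gives $9v^4\le\|Y\|_0^2\le3r\cdot276v^2$. Thus $r\ge v^2/92$.
\end{proof}

\section{Proofs of the main results}

By Proposition~\ref{prop:red}, both theorems reduce to bounds on the number of columns of every sparsest representation.

\subsection{Proof of Theorem~\ref{thm:small}}

\begin{proof}[Proof of part (a)]
Let $A$ be sparsest. By identification it has at least $q$ columns. Put $P=\{j:\lambda_j\ne0\}$, so that $|P|\ge2q+1$. The rows of $\Lambda_0$ still span $\mathbb R^q$ after any two are deleted. In particular, \eqref{eq:off} gives $a_j\ne0$ for $j\in P$.

If $q=1$, then $\|A\|_0\le|P|$. Each row in $P$ thus has one nonzero entry, and all other rows vanish. No two rows in $P$ are orthogonal, so they all use one column.

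Let $q=2$. Call $j\in P$ \emph{pure} if $\|a_j\|_0=1$, and let $u$ be the number of pure rows. For $j\in P$, let $m_j$ count the $i\in P$ for which $\lambda_i$ is parallel or orthogonal to $\lambda_j$. Rotating $\lambda_j$ onto an axis gives
\begin{equation}\label{eq:two}
2|P|-u\le\|A\|_0\le2|P|-m_j.
\end{equation}
Thus $1\le m_j\le u$. If $m_j=u$ for some $j$, equality holds in \eqref{eq:two}. In that event the rows outside $P$ vanish, and each nonpure row in $P$ has exactly two nonzero entries.

\emph{Case 1: the pure rows use at least two columns.} Pure rows in different columns have orthogonal vectors $\lambda_j$. So there are exactly two such columns, and the corresponding $\lambda_j$ lie on two perpendicular axes. Equality holds in \eqref{eq:two}, and no nonpure row in $P$ lies on either axis. Each such row is correlated with both kinds of pure row, so its two entries lie in their two columns.

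\emph{Case 2: all pure rows use column one, and $u\ge2$.} For distinct pure rows, write $a_i=\alpha a_{i'}$ with $\alpha\ne0$. Then $\lambda_i-\alpha\lambda_{i'}$ is orthogonal to all remaining rows of $\Lambda_0$, so it is zero. Applying \eqref{eq:off} to $i,i'$ shows that pure rows are exact. Their vectors $\lambda_i$ are parallel, so equality again holds in \eqref{eq:two}.

Rotate them onto the first axis and write $\lambda_j=(x_j,y_j)$. Each nonpure $j\in P$ has $x_jy_j\ne0$. By \eqref{eq:off}, the first column of $A$ is $(x_j)_j$ up to sign. The remaining parts of any two nonpure rows $j,j'\in P$ have inner product $y_jy_{j'}\ne0$. Hence all second entries lie in one column.

\emph{Case 3: $u=1$.} Now every $m_j=1$, so equality holds in \eqref{eq:two}, and no two rows in $P$ are parallel or orthogonal. Let the pure row use column one, and rotate its vector onto the first axis. There is an $\alpha\ne0$ such that every other $j\in P$ has $A_{j1}=\alpha x_j\ne0$ and one further nonzero entry.

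Suppose these further entries do not all lie in one column. There are at least four nonpure rows in $P$, so some row $i$ has a second column different from those of two rows $j,j'$. By \eqref{eq:off}, both $\lambda_j$ and $\lambda_{j'}$ are orthogonal to the nonzero vector $((1-\alpha^2)x_i,y_i)$. They are then parallel, a contradiction.

In every case, $A$ has two columns.
\end{proof}

\begin{proof}[Proof of part (b)]
First let $q=3$, and take $A$ from \eqref{eq:ex}. For $y=(f_1,f_2,f_3,2f_4)^{\top}$, the six entries of $A_0y$ are nonzero multiples of the differences $f_i-f_j$. Thus $A_0$ has rank three, even after one row is deleted, and its kernel is spanned by $\xi=(1,1,1,2)^{\top}$. Let $\Lambda_0=AO$, where the columns of $O$ form an orthonormal basis of $\xi^{\perp}$. This model is identified. Its three-column representations are exactly the matrices $AO$, as $O$ ranges over such bases.

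Give the points $1,2,3,4$ the probabilities $(1,1,1,4)/7$. The columns of $O$ correspond to three nonconstant, centered and pairwise uncorrelated random variables $f$. At most one of them is two-valued. Otherwise there would be two independent nontrivial events, so $7$ would divide a product of two integers between $1$ and $6$.

A two-valued $f$ has at most three tied pairs, and an $f$ with more values has at most one. After reordering, the columns of $AO$ therefore have at most $6$, $2$ and $2$ zeros. Hence $\|AO\|_0\ge26>24=\|A\|_0$.

For $q>3$, add $q-3$ orthogonal factors, each with $13$ identical rows of its own. The model remains identified, and it has a representation with $24+13(q-3)$ nonzero entries. Consider any rotation of its $q$-column loading matrix. If every added row has one nonzero entry, the first twelve rows are confined to the other three columns, and the total is at least $26+13(q-3)$. Otherwise the total is at least $12+13(q-3)+13$. So no representation with $q$ columns is sparsest.
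\end{proof}

\subsection{Proof of Proposition~\ref{prop:dim}}

\begin{proof}
The class with the pattern of $A$ has dimension at most $24+c_\tau$. By the proof of Proposition~\ref{prop:red}, it suffices to show that each three-column class containing $\Sigma_0$ has dimension at least $25+c_\tau$. The pattern of such a class admits a rotation $\Lambda$ of $\Lambda_0$ and imposes $z\le10$ zeros.

Suppose $\dot\Lambda\Lambda^{\top}+\Lambda\dot\Lambda^{\top}+\dot\Psi=0$ with $\dot\Psi$ diagonal. For each $j$, identification provides two vectors in $\ker\Lambda^{\top}$ whose supports meet exactly in $j$. Multiplying by them on the two sides gives $\dot\Psi_{jj}=0$. Hence $\dot\Lambda=\Lambda\Omega$ with $\Omega$ skew-symmetric. Let $f\le3$ be the dimension of the space of $\Omega$ for which $\Lambda\Omega$ respects the pattern. The parametrization then has derivative of rank $36-z-f+c_\tau$ at an interior point, and this is a lower bound for the dimension.

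If $z\le8$, we are done. If $z\ge9$, each column has an imposed zero. A zero in column $h$ gives a nontrivial linear condition involving only the two parameters $\Omega_{h'h}$, $h'\ne h$. No parameter is common to all three columns, so the three conditions are not all proportional. Thus $f\le1$, and again $36-z-f\ge25$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of part (a)]
Let $A$ be sparsest, and let $J$ be its set of inexact rows. Let $T$ index the rows with at most $\kappa$ nonzero entries, and put $U=[p]\setminus T$. Apply Lemma~\ref{lem:trunc} repeatedly to the rows in $T$, until at most $N_q$ of them are inexact. Suppose this takes $t$ steps. At least $t$ entries have then been erased.

Apply Lemma~\ref{lem:comp}(b) to the rows of $T$ that are now exact. In the resulting matrix $A'$, each row of $U$ has lost at least one entry. Each of the remaining inexact rows of $T$ has been replaced by a row with at most $\kappa$ entries. Since $A$ is sparsest,
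\[
\|A\|_0\le\|A'\|_0\le\|A\|_0-t-|U|+\kappa N_q.
\]
It follows that
\[
|J|\le t+|U|+N_q\le(\kappa+1)N_q.
\]

Next apply Lemma~\ref{lem:comp}(b) to the exact rows of the original $A$. Minimality gives $\sum_{j\in J}\|a_j\|_0\le\kappa|J|$, so at most $\kappa|J|$ columns have a nonzero entry in $J$. All other columns are supported on the exact rows. Those rows form a matrix of rank at most $q$, so Lemma~\ref{lem:comp}(a) allows at most $\kappa$ such columns. The total number of columns is at most
\[
\kappa(\kappa+1)N_q+\kappa\le q(\kappa+1)^3e^{\kappa+1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of part (b)]
Let $v=\lfloor q/3\rfloor$, and let $B$ be the direct sum of the matrix in Lemma~\ref{lem:latin} and $I_{q-3v}$. Take $G=(G_0\ \ 0)$, where $G_0$ is a $6v\times3v$ Vandermonde matrix with distinct nodes. Then $\|G_0y\|_0\ge3v$ for every $y\ne0$. We apply Lemma~\ref{lem:rep} with
\[
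g=6v,\qquad W=\lfloor v^2/276\rfloor,\qquad\nu=\lfloor W/4\rfloor.
\]

Suppose $YY^{\top}=\Phi$, and let $Y_0$ consist of the first $3v$ rows of $Y$. By Lemma~\ref{lem:latin}, either $\|Y_0\|_0>3v^2+9v$, or
\[
\|Y_0\|_0\ge3v^2\qquad\text{and}\qquad\|GY\|_0\ge3v^3/92\ge9Wv.
\]
Hence $w\ge W(3v^2+9v)$. On the other hand, for large $v$,
\[
w_{\mathrm{diag}}\le w_{\mathrm{sph}}\le W(3v^2+3v+4)+6v(9v+2+\nu)\le W(3v^2+6v).
\]
The last step uses $6v\nu\le\frac32Wv$ and $4W+6v(9v+2)=o(Wv)$.

Thus $1-w_\tau/w\ge1/(v+3)$, and every sparsest representation has at least $2^{\nu}/(v+3)-q$ columns. Since $\nu\asymp q^2$ and $p=(Wq+6v)2^{\nu}\asymp q^32^{\nu}$, both lower bounds follow.
\end{proof}

\begin{proof}[Proof of part (c)]
Take $B$ from Lemma~\ref{lem:sts}. Apply Lemma~\ref{lem:rep} with the single row $G=(1,\dots,1)$, with $W=s$, and with $\nu=s-q-1\ge2$.

Suppose $YY^{\top}=\Phi$. If $\|Y\|_0\ge3s+1$, then $W\|Y\|_0\ge3s^2+s$. Otherwise Lemma~\ref{lem:sts} gives $\|Y\|_0=3s$ and, since the nonzero entries of $B$ are positive, $\|GY\|_0=s$. Hence $w=3s^2+s$, whereas
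\[
w_{\mathrm{diag}}=3s^2+q+\nu=w-1.
\]
Every sparsest representation therefore has at least $2^{\,s-q-1}/(3s^2+s)-q$ columns.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Anderson and Rubin(1956)]{AR56}
Anderson, T.~W. and Rubin, H. (1956). Statistical inference in factor analysis. \emph{Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability}, 5, 111--150.

\bibitem[Drton et~al.(2023)]{DGPS23}
Drton, M., Grosdos, A., Portakal, I. and Sturma, N. (2023). Algebraic sparse factor analysis. arXiv:2312.14762.

\bibitem[Erd\H{o}s and Rado(1960)]{ER60}
Erd\H{o}s, P. and Rado, R. (1960). Intersection theorems for systems of sets. \emph{Journal of the London Mathematical Society}, 35, 85--90.

\bibitem[Frankl(2022)]{F22}
Frankl, P. (2022). Pseudo sunflowers. \emph{European Journal of Combinatorics}, 104.

\bibitem[Fr\"uhwirth-Schnatter et~al.(2023)]{FHL23}
Fr\"uhwirth-Schnatter, S., Hosszejni, D. and Lopes, H.~F. (2023). When it counts: econometric identification of the basic factor model based on GLT structures. arXiv:2301.06354.

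\bibitem[Hirose and Yamamoto(2014)]{HY14}
Hirose, K. and Yamamoto, M. (2014). Estimation of an oblique structure via penalized likelihood factor analysis. \emph{Computational Statistics \& Data Analysis}, 79, 120--132. arXiv:1302.5475.

\bibitem[Hirose and Yamamoto(2015)]{HY15}
Hirose, K. and Yamamoto, M. (2015). Sparse estimation via nonconcave penalized likelihood in factor analysis model. \emph{Statistics and Computing}, 25, 863--875.

\bibitem[Johnston et~al.(2024)]{JMP24}
Johnston, N., Moein, S. and Plosker, S. (2024). The factor width rank of a matrix. arXiv:2405.11556.

\bibitem[Kirkman(1847)]{K47}
Kirkman, T.~P. (1847). On a problem in combinations. \emph{Cambridge and Dublin Mathematical Journal}, 2, 191--204.

\bibitem[Liu et~al.(2023)]{LWCM23}
Liu, X., Wallin, G., Chen, Y. and Moustaki, I. (2023). Rotation to sparse loadings using $L^p$ losses and related inference problems. \emph{Psychometrika}, 88, 527--553.

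\bibitem[Nguyen and Hirose(2026)]{NH26}
Nguyen, H.~D. and Hirose, K. (2026). Consistency of the Bayesian information criterion for model selection in exploratory factor analysis. arXiv:2604.07998.

\bibitem[Schwarz(1978)]{S78}
Schwarz, G. (1978). Estimating the dimension of a model. \emph{Annals of Statistics}, 6, 461--464.

\bibitem[Sturma et~al.(2025)]{SKPD25}
Sturma, N., Kranzlmueller, M., Portakal, I. and Drton, M. (2025). Matching criterion for identifiability in sparse factor analysis. arXiv:2502.02986.

\bibitem[Trendafilov et~al.(2017)]{TFA17}
Trendafilov, N.~T., Fontanella, S. and Adachi, K. (2017). Sparse exploratory factor analysis. \emph{Psychometrika}, 82, 778--794.

\end{thebibliography}

\end{document}
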